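\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\KC}{\mathcal{K}_{\mathcal{C}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{On linearity of regression for set-valued data in $\KC(\R^d)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sun and Li regard a regression function for intervals as linear when it multiplies all $L_2$ distances by one constant. We ask which functions have this property, for compact convex predictors in $\R^d$ and outcomes in $\R^m$. For intervals, they are exactly those of the Sun--Li model. For $m=d$, and more generally for $m$ up to $3d-O(\log d)$, every such function turns the Steiner point and the shape of a set by two unrelated orthogonal maps, rescales, and adds a fixed set. The range of $m$ comes from the immersion problem for real projective spaces. For large $m$ the description fails: there is an isometric embedding that sends every convex set, other than a point, to a small and almost round body. One further condition on the Steiner points restores the description for $d\ge2$ and all $m$.
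\end{abstract}

\section{Introduction}
Many regression models for interval-valued and set-valued data are called linear. See \cite{Diamond,Gil,GR,Neto,SunLi} for some of them. Since sets do not form a vector space, the word needs a definition. Sun and Li \cite{SunLi} use a metric criterion, and check that their model meets it while a well-known competitor does not. We study the converse question: \emph{which regression functions meet the criterion?}

We first fix the notation. Let $\KC(\R^d)$ consist of the non-empty compact convex subsets of $\R^d$, with Minkowski addition. The support function of $X$ is $s_X(x)=\max_{y\in X}x\cdot y$. It belongs to the Hilbert space $\cH_d$ of positively homogeneous functions of degree one with inner product
\begin{equation*}
 \ip{f}{g}=d\int_{S^{d-1}}fg\,\mathrm d\omega=\E\left[f(G)g(G)\right].
\end{equation*}
Here $\omega$ is the uniform probability on the sphere and $G$ is a standard Gaussian vector. The $L_2$ metric is $\delta(X,Y)=\|s_X-s_Y\|$. It does not change when the sets are placed in a larger space \cite{Vitale85,Vitale03}. The \emph{center} (Steiner point) and the \emph{shape} of $X$ are
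\begin{equation*}
 X^c=\E\left[Gs_X(G)\right]=\E\nabla s_X(G)\in X,\qquad X^s=X-X^c.
\end{equation*}
We call $X$ centered if $X^c=0$. The function $x\mapsto X^c\cdot x$ is the orthogonal projection of $s_X$ on the linear functions, so
\begin{equation}\label{split}
 \delta^2(X,Y)=|X^c-Y^c|^2+\delta^2(X^s,Y^s).
\end{equation}
For an interval, $X^c$ is the midpoint and $X^s=[-X^r,X^r]$, where $X^r$ is the radius. The criterion of \cite{SunLi} requires the fitted values to satisfy
\begin{equation}\label{criterion}
 \delta(\hat Y_i,\hat Y_j)=|a|\,\delta(X_i,X_j).
\end{equation}

Earlier work related to the question is of two kinds. The first is statistical. Diamond \cite{Diamond} fitted affine functions to compact sets by least squares, and \cite{Gil,GR} studied probabilistic models with regression function $aX+B$. For $p$ interval predictors, the regression function of \cite{SunLi} is
\begin{equation}\label{sunli}
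 \hat Y^c=b+\sum_{j=1}^pa_jX_j^c,\qquad \hat Y^r=\mu+\sum_{j=1}^p|a_j|X_j^r.
\end{equation}
The constrained center and range method \cite{Neto} allows unrelated slopes in the two equations, and therefore violates (\ref{criterion}) in general. In all these papers the form of the function is postulated.

The second kind is geometric. For the Hausdorff metric, Schneider \cite{Schneider75} proved that the surjective isometries of $\KC(\R^d)$ come from rigid motions. Gruber and Lettl \cite{GruberLettl} removed surjectivity and obtained the maps $X\mapsto gX+B$, with $g$ a rigid motion. Theirs is the closest result to ours. Recent work on ball-bodies \cite{ACF} and on Banach spaces \cite{Cheng} also concerns the Hausdorff metric. In the quadratic Wasserstein space, Kloeckner \cite{Kloeckner} found isometries that rotate each measure about its barycenter, and a similar freedom appears below. We know of no classification for the metric $\delta$, even when the two dimensions agree.

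This paper makes three contributions. First, we classify the maps $\KC(\R^d)\to\KC(\R^m)$ that satisfy (\ref{criterion}), for $m$ from $d$ up to $3d-O(\log d)$. No surjectivity, monotonicity or equivariance is assumed. Second, we treat several predictors, and deduce that the criterion characterizes (\ref{sunli}). Third, we show that the classification is false for large $m$, and give a condition that is necessary and sufficient for it in every outcome dimension.

Section 2 introduces the model and states the classification. Section 3 deals with outcomes of arbitrary dimension, and Section 4 contains concluding remarks. The proofs and the supporting lemmas are in two appendices.

\section{The proposed model}
\subsection{Model specification}
Let $F(X)=\E(Y|X)$ be the regression function, in the sense of the Aumann expectation. Our results concern $F$ only, so no assumption on the errors is needed.

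\begin{definition}
A map $F:\KC(\R^d)\to\KC(\R^m)$ is $\delta$-linear with ratio $a>0$ if $\delta(F(X),F(X'))=a\,\delta(X,X')$ for all $X,X'$.
\end{definition}

Such maps exist only if $m\ge d$ (Lemma \ref{lem:linear}). We consider the model
\begin{equation}\label{model}
 F(X)=a\left(UX^c+VX^s\right)+B,
\end{equation}
where $B\in\KC(\R^m)$, and $U,V$ are $m\times d$ matrices with orthonormal columns. Its center-shape specification is
\begin{equation*}
 \hat Y^c=aUX^c+B^c,\qquad \hat Y^s=aVX^s+B^s.
\end{equation*}
It is $\delta$-linear by (\ref{split}). When $m=d=1$, the matrix $V=\pm1$ has no effect, and $U=\pm1$ supplies the sign of the slope. When $d\ge2$, the matrices $U$ and $V$ are separate parameters.

\subsection{Characterization of the univariate model}
For $d\ge2$, let $\iota(d)$ be the least $n$ such that the projective space $\RP^{d-1}$ has a smooth immersion in $\R^n$. Put
\begin{equation*}
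 M(d)=d+\iota(d)-2\quad(d\ge2),\qquad M(1)=1.
\end{equation*}

\begin{theorem}\label{thm:main}
If $d\le m\le M(d)$, then every $\delta$-linear map $\KC(\R^d)\to\KC(\R^m)$ has the form (\ref{model}). The range always includes $m=d$, and for $d\ge 2$,
\begin{equation}\label{Mbound}
 M(d)\ge\max\left\{2d-2,\ 3d-6\lceil\log_2d\rceil-1\right\}.
\end{equation}
\end{theorem}

In particular, the bijective isometries of $(\KC(\R^d),\delta)$ are the maps $X\mapsto UX^c+VX^s+b$ with $U,V$ orthogonal and $b\in\R^d$. Table \ref{tab} lists some values of $M(d)$.

\begin{table}[ht]
\centering
\caption{The range of Theorem \ref{thm:main}. The values of $\iota(d)$ are known; see \cite{FTY,GL}.}\label{tab}
\medskip
\begin{tabular}{cccccccccc}
\toprule
$d$&2&3&4&5&6&7&8&9&17\\
\midrule
$\iota(d)$&2&3&4&7&7&7&8&15&31\\
$M(d)$&2&4&6&10&11&12&14&22&46\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Several predictors}
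With several predictors, we impose the criterion on one predictor at a time. This already excludes interactions.

\begin{theorem}\label{thm:multi}
Let $d\le m\le M(d)$ and $F:\KC(\R^d)^p\to\KC(\R^m)$. Suppose there are $a_1,\dots,a_p>0$ such that $F$ is $\delta$-linear with ratio $a_j$ in its $j$th argument, whatever the values of the others. Then
\begin{equation*}
 F(X_1,\dots,X_p)=B+\sum_{j=1}^pa_j\left(U_jX_j^c+V_jX_j^s\right),
\end{equation*}
with $B,U_j,V_j$ as in (\ref{model}).
\end{theorem}

For $m=d=1$ this is (\ref{sunli}), with non-zero slopes $U_ja_j$ and $\mu=B^r\ge0$. Sun and Li also allow $\mu<0$, which gives interval predictions only for sufficiently wide predictors. This case is covered as well. If $F$ is defined only for $X_j^r\ge r_j$, apply the theorem to $F(X_1+[-r_1,r_1],\dots,X_p+[-r_p,r_p])$. The result is (\ref{sunli}) with $\mu\ge-\sum_j|a_j|r_j$.

\section{Properties of $\delta$-linear maps in arbitrary dimension}
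When $m>d$, the center of the outcome has spare coordinates, which could record the shape of the predictor. For intervals this happens at once: the map $X\mapsto\{(X^c,X^r)\}$ into $\KC(\R^2)$ is $\delta$-linear. For $d\ge2$, the next theorem shows that such a transfer is the only way to leave the model. It also shows that the center must then distinguish all but finitely many pairs of perpendicular segments.

\begin{theorem}\label{thm:center}
Let $m\ge d\ge2$, and let $F:\KC(\R^d)\to\KC(\R^m)$ be $\delta$-linear. The following are equivalent.

\textbf{i.} $F$ has the form (\ref{model}).

\textbf{ii.} $F(X)^c$ depends on $X$ only through $X^c$.

\textbf{iii.} $F([-u,u])^c=F([-v,v])^c$ for infinitely many orthonormal pairs $(u,v)$.
\end{theorem}

This explains the projective spaces in Theorem \ref{thm:main}. The directions of segments form $\RP^{d-1}$, and a continuous function that separates perpendicular directions needs many coordinates. With enough coordinates, the transfer does become possible, in a strong form.

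\begin{theorem}\label{thm:flex}
For every $d\ge2$ and $\epsilon>0$ there are $m\ge2d$ and a $\delta$-linear map $F:\KC(\R^d)\to\KC(\R^m)$, with ratio one and $F(\{0\})=\{0\}$, that has the following property. Whenever $X$ is not a point, $F(X)^s$ is a full-dimensional body in the subspace $\R^{2d}$, and its support function on $S^{2d-1}$ equals
\begin{equation*}
 r_X(1+\phi_X),\qquad 0<r_X\le\epsilon\diam X,\quad\|\phi_X\|_{C^2}\le\epsilon.
\end{equation*}
In particular, $F$ does not have the form (\ref{model}).
\end{theorem}

Thus all segments and polytopes can be replaced simultaneously by small, almost round bodies without changing any distance.

\section{Concluding remarks}
For intervals, the metric criterion of \cite{SunLi} characterizes the regression function of that paper. For convex sets it leads to (\ref{model}), which has two orthogonal parameters beyond the usual $aX+B$. For outcomes of high dimension the criterion alone does not determine this model, but for $d\ge2$ it does so together with condition \textbf{ii} of Theorem \ref{thm:center}.

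A counterexample in $\R^m$ is also one in $\R^{m+1}$. Hence for each $d$ there is a largest outcome dimension $m^*(d)$ in which all $\delta$-linear maps have the form (\ref{model}). We have proved $m^*(1)=1$ and $M(d)\le m^*(d)<\infty$. We have not determined $m^*(d)$ for $d\ge2$, and we do not claim that $M(d)$ is optimal.

\section{Appendix: Proofs}
Let $\cH_d^0$ be the orthogonal complement of the linear functions in $\cH_d$. If $V$ is an $m\times d$ matrix with orthonormal columns, then $\hat Vf=f\circ V^{\top}$ defines a linear isometry of $\cH_d$ into $\cH_m$, and $\hat Vs_X=s_{VX}$. In any dimension, write
\begin{equation*}
 I_q(x)=|q\cdot x|,\qquad\sigma_q^\xi(x)=\sgn(q\cdot x)\,\xi\cdot x.
\end{equation*}
Both functions are even, and $I_q=\sigma_q^q$ is the support function of $[-q,q]$. The map $q\mapsto I_q$ is $1$-Lipschitz. By dominated convergence it is continuously differentiable for $q\ne0$, with derivative $\xi\mapsto\sigma_q^\xi$. Also $\ip{\sigma_q^\xi}{\sigma_q^\zeta}=\xi\cdot\zeta$ for $q\neq0$. For unit vectors $u,z$ and $\xi\perp u$, standard Gaussian integrals give
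\begin{align}
 \ip{I_u}{I_z}&=\tfrac2\pi\left(\sqrt{1-t^2}+t\arcsin t\right),\qquad t=u\cdot z,\label{g1}\\
 \ip{\sigma_u^\xi}{I_z}&=\tfrac2\pi\arcsin(u\cdot z)\,\xi\cdot z,\label{g2}\\
 \ip{\sigma_u^\xi}{\sigma_z^\zeta}&=\tfrac2\pi(\xi\cdot z)(\zeta\cdot u)\qquad\text{if }z\perp u.\label{g3}
\end{align}
The right side of (\ref{g1}) is a strictly increasing function of $|t|$.

We prove Theorem \ref{thm:center} first, since Theorems \ref{thm:main} and \ref{thm:multi} depend on it.

\subsection{Proof of Theorem \ref{thm:center}}
\begin{proof}
Clearly \textbf{i} implies \textbf{ii}, and \textbf{ii} implies \textbf{iii}. Assume \textbf{iii}, and take $T,T_0,\ell$ from Lemma \ref{lem:linear}. The set
\begin{equation}\label{Gamma}
 \Gamma=\left\{(u,v)\text{ orthonormal}:\ \ell(I_u)=\ell(I_v)\right\}
\end{equation}
is compact and infinite. Let $Z$ be the set of unit vectors $z$ such that $TI_z=I_{z'}$ for some unit vector $z'\in\R^m$.

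\medskip\noindent\textbf{Step 1: $\Gamma\subset Z\times Z$.}
Let $(u,v)\in\Gamma$ and $c=\ell(I_u)$. The functions $T_0I_u$ and $T_0I_v$ are support functions of centered sets. Each has squared norm $1-|c|^2$, and their inner product is $2/\pi-|c|^2$. Lemma \ref{lem:angle} gives
\begin{equation*}
 \tfrac2\pi-|c|^2\ge\tfrac2\pi\left(1-|c|^2\right).
\end{equation*}
So $c=0$, and equality holds in that lemma. Both sets are therefore centered segments, and $u,v\in Z$.

\medskip\noindent\textbf{Step 2: the matrix $V$.}
Let $(u,v)$ be an accumulation point of $\Gamma$. After exchanging $u$ and $v$ if necessary, $u$ is not isolated in $Z$. By Lemma \ref{lem:first}, the matrix $V=A_u$ has orthonormal columns, $Vu=u'$, and the closed subspace
\begin{equation*}
 \cN=\{f\in\cH_d:\ Tf=\hat Vf\}
\end{equation*}
contains every $\sigma_u^\xi$. By (\ref{g1}), $v'\perp u'$. Using (\ref{g3}) in both spaces, and the orthogonality of even and linear functions, we obtain
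\begin{equation*}
 \tfrac2\pi=\ip{\sigma_u^v}{\sigma_v^u}=\ip{T\sigma_u^v}{T\sigma_v^u}
 =\ip{\sigma_{u'}^{Vv}}{\sigma_{v'}^{A_vu}}=\tfrac2\pi(Vv\cdot v')(A_vu\cdot u').
\end{equation*}
Since $|A_vu|\le1$, this forces $v'=\pm Vv$. Thus $I_v\in\cN$ as well.

\medskip\noindent\textbf{Step 3: nearby segments.}
Suppose $(u_1,v_1)$ is orthonormal and $I_{u_1},I_{v_1}\in\cN$. Suppose also that $\cN$ contains even functions $f_1,\dots,f_r$ that satisfy the hypothesis of Lemma \ref{lem:identify} at $u_1$. We claim that $I_q\in\cN$ for all $q$ near $u_1$.

By Lemma \ref{lem:project}, the projection of $TI_q$ on $\{\hat Vf:f\text{ even}\}$ is $\hat Vs_K$ for a set $K=-K$. The projection fixes $TI_{u_1}=\hat VI_{u_1}$, so $\|s_K-I_{u_1}\|\le|q-u_1|$. For every even $f\in\cN$,
\begin{equation*}
 \ip{s_K}{f}=\ip{TI_q}{\hat Vf}=\ip{TI_q}{Tf}=\ip{I_q}{f}.
\end{equation*}
Lemma \ref{lem:identify} gives $s_K=I_q$ when $q$ is near $u_1$. The projection of $TI_q$ then has the same norm as $TI_q$. Hence $TI_q=\hat VI_q$, as claimed.

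\medskip\noindent\textbf{Step 4: all segments.}
Apply Step 3 to $(u,v)$ with $f_i=\sigma_u^{e_i}$, where $e_1,\dots,e_d$ is a basis. We get $I_z\in\cN$ for all $z$ in a non-empty open subset $O$ of the sphere.

Let $\Omega$ be the set of orthonormal pairs $(u_1,v_1)$ with $I_{u_1},I_{v_1}\in\cN$. It is closed. Take a pair in $\Omega$, and suppose $\sigma_{u_1}^\xi$ is orthogonal to $I_{u_1}$ and to all $I_z$ with $z\in O$. Then $\xi\perp u_1$, and (\ref{g2}) gives $\xi\cdot z=0$ on $O\setminus u_1^\perp$. So $\xi=0$. As $\xi$ ranges over a finite-dimensional space, finitely many of these functions suffice for this conclusion. Step 3 therefore applies at $u_1$, and likewise at $v_1$. Hence $\Omega$ is also open among orthonormal pairs.

Since $SO(d)$ is connected, $\Omega$ contains $(Ru,Rv)$ for all $R\in SO(d)$. Thus $TI_q=\hat VI_q$ for every $q$. By Lemma \ref{lem:triangle}, after a possible change of the sign of $V$, we have $T=\hat V$ on $\cH_d^0$. Together with Lemma \ref{lem:linear}, this is (\ref{model}).
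\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
We use two results from topology.
\begin{itemize}
\item[(T1)] (Adem, Gitler and James \cite{AGJ}; see also \cite[Lemma 10 and Theorem 20]{FTY}.) Let $n>r>1$. If there is a continuous map $S^r\times S^r\to\R^{n+1}\setminus\{0\}$ that is odd in each variable, then $\RP^r$ immerses in $\R^n$.
\item[(T2)] (Davis \cite{Davis}.) Let $\alpha(n)$ be the number of ones in the binary expansion of $n\ge1$. Then $\RP^{2(n+\alpha(n)-1)}$ does not immerse in $\R^{4n-2\alpha(n)}$.
\end{itemize}
The substitution $(x,y)\mapsto(x+y,x-y)$ below is a known device in that subject; see \cite{GL}.

\begin{proof}
If $d=m=1$, then $U=\pm1$ and $\ell=0$ in Lemma \ref{lem:linear}. The only centered support function of norm one is $I_1$, so $TI_1=I_1$. This gives (\ref{model}).

Let $d\ge2$ and $k=m-d\le\iota(d)-2$. Suppose $F$ does not have the form (\ref{model}). By Theorem \ref{thm:center}, the set $\Gamma$ in (\ref{Gamma}) is finite. Identify $(U\R^d)^\perp$ with $\R^k$, and define
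\begin{equation*}
 \Psi(x,y)=\left(\ell(I_{x+y})-\ell(I_{x-y}),\ x\cdot y\right)\in\R^{k+1},\qquad x,y\in S^{d-1}.
\end{equation*}
This map is continuous and odd in each variable. If $\Psi(x,y)=0$, then $2^{-1/2}(x+y,x-y)\in\Gamma$. So $\Psi$ has finitely many zeros.

If $k+1\le d-1$, the Borsuk--Ulam theorem gives a zero of $\Psi(x,\cdot)$ for every $x$, a contradiction. This covers $d=2$, where $k=0$. If $k+1>d-1$, choose $c\in\R^d$ such that $(c\cdot x)(c\cdot y)\ne0$ at every zero of $\Psi$. Appending this product to $\Psi$ gives a map into $\R^{k+2}\setminus\{0\}$ that is odd in each variable. By (T1), $\iota(d)\le k+1$, again a contradiction.

It remains to prove (\ref{Mbound}). A closed manifold of positive dimension does not immerse in a Euclidean space of the same dimension, so $\iota(d)\ge d$. Next put $L=\lceil\log_2d\rceil$ and $n=\lfloor(d-1)/2\rfloor-L+1$. If $n\ge1$, then $\alpha(n)\le L$ and $2(n+\alpha(n)-1)\le d-1$. Thus (T2) yields
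\begin{equation*}
 \iota(d)\ge4n-2L+1\ge2d-6L+1.
\end{equation*}
For $n\le0$ the first inequality is trivial and the second still holds.
\end{proof}

\subsection{Proof of Theorem \ref{thm:multi}}
\begin{proof}
Fix $j\ne k$ and all arguments except $X_k$. Let $D(X_k)\in\cH_m$ be the change in the support function of $F$ when the $j$th argument moves from $\{0\}$ to $X_j$. Lemma \ref{lem:linear}, applied in the $k$th argument, shows that
\begin{equation*}
 D(tX_k)=D(\{0\})+t\left[D(X_k)-D(\{0\})\right],\qquad t\ge0.
\end{equation*}
The left side has norm $a_j\|s_{X_j}\|$ for every $t$, so $D(X_k)=D(\{0\})$. Hence the change caused by $X_j$ does not depend on the other arguments. By Theorem \ref{thm:main}, it is the support function of $a_j(U_jX_j^c+V_jX_j^s)$. Summing these changes proves the result, with $B=F(\{0\},\dots,\{0\})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:flex}}
\begin{proof}
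We store a coarse approximation of the shape in the center of the outcome, and the remaining detail in small bumps on a ball. Functions are identified with their restrictions to unit spheres. Constants $C$ depend only on $d$. Put $n=2d-1$.

The homogeneous extension of $h\in C^2(S^n)$ is convex if $\nabla^2_Sh+h\,\mathrm{Id}\ge0$, where $\nabla_S^2$ is the spherical Hessian. We may therefore take $\epsilon<1/2$ so small that $1+\phi$ is a positive support function whenever $\|\phi\|_{C^2}\le\epsilon$.

\medskip\noindent\textbf{Step 1: decomposition by scale.}
For $j\ge1$, partition $S^{d-1}$ by the half-open dyadic cubes of side $2^{-j}$, and let $\mathcal P_j$ be the set of cells of positive measure. There are at most $C2^{j(d-1)}$ cells. Each has diameter at most $C2^{-j}$ and measure at most $C2^{-j(d-1)}$. Let $E_j$ be the conditional expectation given this partition. Put $D_j=E_j-E_{j-1}$ for $j\ge2$, and $\bar f=\int f\,\mathrm d\omega$. For each $N\ge1$, martingale convergence gives
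\begin{equation}\label{mart}
 \|f\|^2=d\bar f^{\,2}+\|E_Nf-\bar f\|^2+\sum_{j>N}\|D_jf\|^2.
\end{equation}
Suppose $f=s_X$ with $X$ centered. Then $0\in X$, so $f$ is Lipschitz with constant $\diam X$. Comparison with a longest segment in $X$ gives $\diam X\le C\bar f$. Hence
\begin{equation}\label{detail}
 |D_jf|\le C2^{-j}\bar f.
\end{equation}

\medskip\noindent\textbf{Step 2: the bumps.}
Since $(d-1)(2d+3)<(d+1)(2d-1)$, we can fix $\beta$ with
\begin{equation*}
 \frac{d-1}{n}<\beta<\frac{d+1}{n+4}.
\end{equation*}
Put $r_j=2^{-\beta j}$. Then $\sum_j2^{j(d-1)}r_j^n<\infty$. For large $N$, there are pairwise disjoint caps in $S^n$, one of radius $r_j$ for each $j>N$ and $Q\in\mathcal P_j$. To see this, choose the caps in order of decreasing radius, each centered outside the doubled earlier caps. The doubled caps have total measure less than that of $S^n$, so the choice is always possible.

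For the cap belonging to $(j,Q)$, with center $c$, choose orthonormal $e_1,e_2\perp c$ and set
\begin{equation*}
 \psi_{j,Q}(y)=A_{j,Q}\,r_j^{-2}(e_1\cdot y)(e_2\cdot y)\,\chi\left(|y-c|^2/r_j^2\right).
\end{equation*}
Here $\chi$ is a fixed smooth function, equal to one on $[0,1/4]$ and to zero on $[1/2,\infty)$. The constant $A_{j,Q}>0$ is chosen so that $\|\psi_{j,Q}\|^2=d\cdot\omega(Q)$ in $\cH_{2d}$.

The bumps have disjoint supports. Each is odd under the reflections in $e_1^\perp$ and $e_2^\perp$, and so is orthogonal to constants and to linear functions. Since $\|\psi_{j,Q}\|^2\ge A_{j,Q}^2r_j^n/C$, we have
\begin{equation}\label{bump}
 \|\psi_{j,Q}\|_{C^2}\le CA_{j,Q}r_j^{-2}\le C2^{\lambda j},\qquad\lambda=\frac{\beta(n+4)-d+1}{2}<1.
\end{equation}

\medskip\noindent\textbf{Step 3: the map.}
Define linear maps
\begin{equation*}
 Jf=\sum_{j>N}\sum_{Q\in\mathcal P_j}(D_jf)|_Q\,\psi_{j,Q},\qquad
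 \ell(f)=\sqrt{1-2\epsilon^2}\,\bar f+(E_Nf-\bar f).
\end{equation*}
The second takes values in the range of $E_N$, which we identify isometrically with some $\R^k$. The constant function $1$ has squared norm $d$ in $\cH_d$ and $2d$ in $\cH_{2d}$. By (\ref{mart}),
\begin{equation}\label{iso}
 |\ell(f)|^2+\|\epsilon\bar f+Jf\|^2=\|f\|^2.
\end{equation}
Now let $f=s_{X^s}$. By (\ref{detail}), (\ref{bump}) and the disjointness of the supports, the series for $Jf$ converges in $C^2$, and
\begin{equation*}
 \|Jf\|_{C^2}\le C\bar f\sum_{j>N}2^{-(1-\lambda)j}\le\epsilon^2\bar f
\end{equation*}
once $N$ is large. The choice of $N$ does not depend on $X$. So $\epsilon\bar f+Jf$ is the support function of a centered set $W(X)\subset\R^{2d}$. Take $m=\max\{2d,d+k\}$, and put
\begin{equation*}
 F(X)=\left(X^c,\ell(s_{X^s}),0\right)+W(X)\subset\R^m.
\end{equation*}
By (\ref{split}), and by (\ref{iso}) applied to differences, $F$ preserves distances. If $X$ is not a point, then $0<\bar f\le\diam X$, and the stated property holds with $r_X=\epsilon\bar f$. Finally, a map (\ref{model}) that fixes $\{0\}$ sends segments to segments, and $F$ does not.
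\end{proof}

\section{Appendix II: Lemmas}
For $x\in X$ we have $\|s_X\|^2\ge\E(x\cdot G)_+^2=|x|^2/2$. With Blaschke's selection theorem, this gives two known facts \cite{Vitale85}: the support functions form a closed subset of $\cH_d$, and convergence in $\delta$ implies Hausdorff convergence.

\begin{lemma}\label{lem:linear}
Let $F:\KC(\R^d)\to\KC(\R^m)$ be $\delta$-linear with ratio $a$, and let $B=F(\{0\})$. There is a linear isometry $T$ of $\cH_d$ into $\cH_m$ that sends support functions to support functions and satisfies
\begin{equation*}
 s_{F(X)}=s_B+aTs_X.
\end{equation*}
On linear functions, $T=\hat U$ for an $m\times d$ matrix $U$ with orthonormal columns. For $f\in\cH_d^0$,
\begin{equation*}
 Tf(y)=\ell(f)\cdot y+T_0f(y),
\end{equation*}
where $\ell:\cH_d^0\to(U\R^d)^\perp$ and $T_0:\cH_d^0\to\cH_m^0$ are bounded linear maps. The map $T_0$ also preserves support functions.
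\end{lemma}
\begin{proof}
The map $s_X\mapsto(s_{F(X)}-s_B)/a$ fixes zero and preserves distances. It therefore preserves inner products, and extends to a linear isometry $T$ on the closed span of the support functions. This span is $\cH_d$, since every $C^2$ function on the sphere is a difference of support functions. Moreover, $Ts_X=\lim_{t\to\infty}s_{F(tX)}/(at)$ is a support function.

If $f$ is linear, then $Tf$ and $-Tf$ are both support functions, so $Tf$ is linear. This defines $U$. For $f\in\cH_d^0$, split $Tf$ into its linear part and the rest. The linear part is orthogonal to the images of the linear functions, so $\ell(f)\perp U\R^d$. Subtracting it preserves convexity.
\end{proof}

In the next proof, the lower bound in (\ref{cov}) is Hu's inequality \cite{Hu}, and the Gaussian interpolation is a standard method. The resulting bound on $\|s_X\|$ follows from \cite{HH} in the plane and from \cite{LO} for symmetric sets. We give a proof that covers the cases needed here.

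\begin{lemma}\label{lem:angle}
If $X,Y\in\KC(\R^m)$ are centered, then $\ip{s_X}{s_Y}\ge\frac2\pi\|s_X\|\|s_Y\|$. If equality holds and neither set is a point, then both are segments.
\end{lemma}
\begin{proof}
Put $w(X)=\E s_X(G)$. Let $f,g$ be the convolutions of $s_X,s_Y$ with a smooth compactly supported probability density. They are convex, with gradients in $X$ and $Y$. Let $G'$ be an independent copy of $G$. Put $G_t=tG+\sqrt{1-t^2}\,G'$ and $\phi(t)=\E[f(G)g(G_t)]$. Gaussian integration by parts gives
\begin{equation*}
 \phi'(t)=\E\left[\nabla f(G)\cdot\nabla g(G_t)\right],\qquad
 \phi''(t)=\E\,\mathrm{tr}\left[\nabla^2f(G)\nabla^2g(G_t)\right].
\end{equation*}
For a unit vector $e$, the integral of $\partial_e^2g\ge0$ along any line parallel to $e$ is at most $\diam Y$. Given $G$ and the component of $G'$ in $e^\perp$, the variable $e\cdot G_t$ has density at most $[2\pi(1-t^2)]^{-1/2}$. This bounds the eigenvalues of $\E[\nabla^2g(G_t)|G]$, and so
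\begin{equation*}
 0\le\phi''(t)\le\frac{\diam Y}{\sqrt{2\pi(1-t^2)}}\,\E\Delta f(G).
\end{equation*}
Insert these bounds in $\phi(1)=\phi(0)+\phi'(0)+\int_0^1(1-t)\phi''(t)\,\mathrm dt$, and let the density shrink to the origin. Then $\phi'(0)\to X^c\cdot Y^c=0$. Also $\E\Delta f(G)=\E[G\cdot\nabla f(G)]\to w(X)$, by homogeneity. We obtain
\begin{equation}\label{cov}
 0\le\ip{s_X}{s_Y}-w(X)w(Y)\le\left(\frac\pi2-1\right)\frac{\diam Y}{\sqrt{2\pi}}\,w(X).
\end{equation}
A longest segment $S\subset X$ has $w(S)=\diam X/\sqrt{2\pi}$. Furthermore $w(S)\le w(X)$, with equality only if $X=S$. Taking $Y=X$ in (\ref{cov}) thus gives $\|s_X\|^2\le\frac\pi2w(X)^2$, strictly unless $X$ is a segment or a point. Combining this bound for $X$ and for $Y$ with the first inequality in (\ref{cov}) proves the lemma.
\end{proof}

\begin{lemma}\label{lem:first}
Let $T$ be as in Lemma \ref{lem:linear}, and let $Z$ be the set of unit vectors $z$ with $TI_z=I_{z'}$ for some unit vector $z'$.

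\textbf{i.} For $z\in Z$ and either choice of the sign of $z'$, there are $m\times d$ matrices $A_z,b_z$ such that
\begin{equation*}
 T\sigma_z^\xi(y)=\sigma_{z'}^{A_z\xi}(y)+b_z\xi\cdot y,\qquad A_z^\top A_z+b_z^\top b_z=\mathrm{Id},\qquad A_zz=z',\quad b_zz=0.
\end{equation*}

\textbf{ii.} If $u\in Z$ is not isolated in $Z$, then $b_u=0$.
\end{lemma}
\begin{proof}
\textbf{i.} We have $T\sigma_z^\xi=\lim_{t\downarrow0}(TI_{z+t\xi}-I_{z'})/t$ in $\cH_m$. The quotients are convex on each of the two open half-spaces bounded by $z'^\perp$. A subsequence converges almost everywhere. By convexity it converges throughout these half-spaces, to a function convex on each. The same holds with $-\xi$ in place of $\xi$. Hence $T\sigma_z^\xi$ is affine on each half-space, and by homogeneity it is linear there. Its even and odd parts define $A_z\xi$ and $b_z\xi$. The other identities hold because $T$ is an isometry and $\sigma_z^z=I_z$.

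\textbf{ii.} Take $z_n\in Z\setminus\{u\}$ with $z_n\to u$, and let $\theta_n$ be the angle between $z_n$ and $u$. By (\ref{g1}), the signs can be chosen so that $z_n'$ and $u'$ also make the angle $\theta_n$. Along a subsequence, $(z_n-u)/\theta_n\to\tau$ and $(z_n'-u')/\theta_n\to\tau'$. Passing to the limit in difference quotients gives $T\sigma_u^\tau=\sigma_{u'}^{\tau'}$. So $A_u\tau=\tau'$ and $b_u\tau=0$.

It remains to treat $\xi\perp u,\tau$. For such $\xi$, part \textbf{i} gives $A_u\xi\perp u',\tau'$. Put
\begin{equation*}
 g_n=\theta_n^{-1/2}\left(\sigma_{z_n}^\xi-\sigma_u^\xi\right),\qquad
 g_n'=\theta_n^{-1/2}\left(\sigma_{z_n'}^{A_u\xi}-\sigma_{u'}^{A_u\xi}\right).
\end{equation*}
The function $|g_n|$ equals $2\theta_n^{-1/2}|\xi\cdot x|$ on the double wedge where $u\cdot x$ and $z_n\cdot x$ have opposite signs, and vanishes elsewhere. This wedge has Gaussian measure $\theta_n/\pi$. Membership in it depends only on the direction of the projection of $x$ on the plane spanned by $u$ and $z_n$. The component of $\xi$ in that plane tends to zero. The same statements hold for $g_n'$, and therefore
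\begin{equation}\label{wedge}
 \|g_n\|^2\to\tfrac4\pi|\xi|^2,\qquad\|g_n'\|^2\to\tfrac4\pi|A_u\xi|^2.
\end{equation}
Both sequences tend weakly to zero, since they are bounded and the measures of their supports tend to zero. Hence $h_n=Tg_n-g_n'$ is bounded and tends weakly to zero.

By part \textbf{i}, $h_n(y)=\sigma_{z_n'}^{\alpha_n}(y)+\beta_n\cdot y$ for some $\alpha_n,\beta_n\in\R^m$, and $\|h_n\|^2=|\alpha_n|^2+|\beta_n|^2$. So $(h_n)$ is relatively compact in norm, and $\|h_n\|\to0$. Since $\|Tg_n\|=\|g_n\|$, (\ref{wedge}) gives $|A_u\xi|=|\xi|$. Thus $b_u\xi=0$.
\end{proof}

\begin{lemma}\label{lem:project}
Let $V$ be an $m\times d$ matrix with orthonormal columns, and let $Y\in\KC(\R^m)$. The orthogonal projection of $s_Y$ on $\{\hat Vf:f\in\cH_d\text{ even}\}$ equals $\hat Vs_K$ for some $K=-K\in\KC(\R^d)$.
\end{lemma}
\begin{proof}
Replacing $s_Y$ by its even part, we may assume $Y=-Y$. Write a standard Gaussian vector in $\R^m$ as $RV\Theta+W$. Here $R^2$ is chi-squared with $d$ degrees of freedom, $\Theta$ is uniform on $S^{d-1}$, $W$ is standard Gaussian in $(V\R^d)^\perp$, and the three are independent. The function
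\begin{equation*}
 H(x,t)=d^{-1}\E\left[R\,s_Y(RVx+tW)\right]
\end{equation*}
is jointly convex and is even in $t$. It is therefore non-decreasing in $t\ge0$. It follows that $h(x)=H(x,|x|)$ is convex. It is also even and homogeneous, so $h=s_K$ with $K=-K$. Finally, for even $f$,
\begin{equation*}
 \ip{s_Y}{\hat Vf}=\E\left[s_Y(RV\Theta+W)Rf(\Theta)\right]=d\,\E\left[h(\Theta)f(\Theta)\right]=\ip{h}{f}.\qedhere
\end{equation*}
\end{proof}

The next lemma says that finitely many inner products identify a segment among all nearby symmetric convex sets.

\begin{lemma}\label{lem:identify}
Let $(u,v)$ be an orthonormal pair in $\R^d$. Let $f_1,\dots,f_r\in\cH_d$ be bounded on the sphere, and suppose that no $\sigma_u^\xi$ with $\xi\ne0$ is orthogonal to all of them. Then there is $\epsilon>0$ with the following property. If $K=-K\in\KC(\R^d)$, $\|s_K-I_u\|<\epsilon$, $|q-u|<\epsilon$, and $s_K-I_q$ is orthogonal to $I_u,I_v,f_1,\dots,f_r$, then $s_K=I_q$.
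\end{lemma}
\begin{proof}
Below, $o(1)$ refers to $\epsilon\to0$ and is uniform in $K$ and $q$. Choose $p\in K$ of largest norm, with $p\cdot u\ge0$. Hausdorff convergence gives $p=u+o(1)$. Put
\begin{equation*}
 g=s_K-I_p\ge0,\qquad\gamma=\E g(G).
\end{equation*}
Since $g$ is non-negative and homogeneous,
\begin{equation}\label{l1}
 |\ip{g}{f}|\le C\gamma\sup_{S^{d-1}}|f|.
\end{equation}

Let $\tilde u=p/|p|$, and choose a unit vector $\tilde v\perp p$ with $\tilde v=v+o(1)$. For $y\perp\tilde v$, the function $g(y+t\tilde v)+g(y-t\tilde v)$ is convex and even in $t$, hence non-decreasing for $t\ge0$. For $y\perp\tilde u$, the functions $g(y\pm t\tilde u)=s_K(y\pm t\tilde u)-|p|t$ are non-increasing for $t\ge0$, because $s_K$ is $|p|$-Lipschitz. Chebyshev's inequality for monotone functions, applied conditionally on $y$, gives
\begin{equation*}
 \ip{g}{I_{\tilde v}}\ge\sqrt{2/\pi}\,\gamma\ge\ip{g}{I_{\tilde u}}.
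\end{equation*}
Set $\rho=\frac\pi2I_v-I_u$. By (\ref{l1}),
\begin{equation}\label{lower}
 \ip{g}{\rho}\ge\left[\left(\tfrac\pi2-1\right)\sqrt{2/\pi}-o(1)\right]\gamma.
\end{equation}

On the other hand, continuous differentiability gives $\|I_q-I_p-\sigma_u^{q-p}\|=o(1)|q-p|$. By assumption, $\ip{I_q-I_p}{f_i}=\ip{g}{f_i}$, and the linear map $\xi\mapsto(\ip{\sigma_u^\xi}{f_i})_{i\le r}$ is injective. With (\ref{l1}), this yields $|q-p|\le C\gamma$ for small $\epsilon$. By (\ref{g1}) and (\ref{g2}), $\rho$ is orthogonal to every $\sigma_u^\xi$. Therefore
\begin{equation*}
 \ip{g}{\rho}=\ip{I_q-I_p}{\rho}=o(1)|q-p|=o(1)\gamma.
\end{equation*}
For small $\epsilon$ this contradicts (\ref{lower}) unless $\gamma=0$. So $g=0$ and $q=p$.
\end{proof}

The last lemma passes from segments to all sets through triangles. The density of linear combinations of triangles is due to Schneider \cite{Schneider96}; we prove the version that we use.

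\begin{lemma}\label{lem:triangle}
Let $d\ge2$, let $T$ be as in Lemma \ref{lem:linear}, and let $V$ have orthonormal columns. If $TI_q=\hat VI_q$ for every $q$, then, after replacing $V$ by $-V$ if necessary, $T=\hat V$ on $\cH_d^0$.
\end{lemma}
\begin{proof}
Fix a two-dimensional subspace $P\subset\R^d$. Let $\cH^0(P)$ consist of the functions in $\cH_d^0$ that depend only on the projection on $P$. Let $N$ be a finite set of at least three pairwise non-parallel unit vectors in $P$. The lines that they span cut $P$ into sectors. Let $\cO_N$ be the space of odd continuous functions in $\cH^0(P)$ that are linear on each sector.

Regard $f\in\cO_N$ as a function of the polar angle. Then $f''+f$ has a mass $c_n$ at $n\in N$ and a mass $-c_n$ at $-n$. Solving this equation by Fourier series shows that $f\mapsto(c_n)$ is an isomorphism of $\cO_N$ onto $\{c:\sum_nc_nn=0\}$. Thus $\dim\cO_N=|N|-2$, and $\cO_N$ is spanned by the spaces $\cO_{N'}$ with $N'\subset N$ and $|N'|=3$.

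Let $|N|=3$. Take a centered triangle in $P$ with sides perpendicular to the vectors of $N$, and split its support function into even and odd parts $e$ and $h$. Then $e=I_{q_1}+I_{q_2}+I_{q_3}$, with the $q_i$ parallel to the sides, and $h$ spans $\cO_N$. Both $e+h$ and $e-h$ are support functions, so both $\hat Ve+T_0h$ and $\hat Ve-T_0h$ are convex. Hence $T_0h$ is continuous, and is linear on each closed wedge on which $\hat Ve$ is linear.

These wedges all contain $(VP)^\perp$. So $T_0h$ is the sum of a piecewise linear function of the component in $VP$ and a linear function of the component in $(VP)^\perp$. The latter vanishes because $T_0h\in\cH_m^0$. Therefore $T_0h=\hat Vf$, where $f\in\cH^0(P)$ is continuous and linear on each sector. The even part of $f$ is a combination of the $I_{q_i}$, while
\begin{equation*}
 \ip{f}{I_{q_i}}=\ip{Th}{TI_{q_i}}=\ip{h}{I_{q_i}}=0.
\end{equation*}
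Thus $f$ is odd, and $T_0=\tau_N\hat V$ on $\cO_N$ for some number $\tau_N$.

If $|N|=4$, the two-dimensional space $\cO_N$ contains four distinct lines $\cO_{N\setminus\{n\}}$. All are eigenlines of $\hat V^{-1}T_0$, so this operator is scalar on $\cO_N$. Any two triples of directions are joined by changing one direction at a time. Hence there is one number $\tau_P$ with $T_0=\tau_P\hat V$ on every $\cO_N$.

If $|N|>m+2$, some non-zero $f\in\cO_N$ has $\ell(f)=0$. Then $\|T_0f\|=\|f\|$, so $\tau_P=\pm1$. It follows that $\ell$ vanishes on every $\cO_N$. The support function of a centered polygon in $P$ is a sum of functions $I_q$ and an element of some $\cO_N$. These support functions span a dense subspace of $\cH^0(P)$. Consequently,
\begin{equation*}
 Tf=f\circ(\tau_PV)^\top,\qquad f\in\cH^0(P).
\end{equation*}
Rotating a fixed non-zero odd $f\in\cH^0(P)$ shows that $\tau_{RP}$ is continuous in $R\in SO(d)$. So the sign is the same for all planes, and we absorb it in $V$.

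Finally, the closed span of the spaces $\cH^0(P)$ is invariant under $O(d)$. It is therefore the closed sum of the full spaces of spherical harmonics of certain degrees. Let $(r,\varphi)$ be polar coordinates in $P$. For each integer $k\ge0$ with $k\ne1$, the function $r\cos k\varphi\in\cH^0(P)$ has positive inner product on $S^{d-1}$ with the harmonic $r^k\cos k\varphi$. So every degree other than one occurs, and the span is $\cH_d^0$.
\end{proof}

\end{document}
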